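\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Of}{{\Omega_f}}
\newcommand{\Op}{{\Omega_p}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dt}{\delta t}
\newcommand{\bn}{\bm n}
\newcommand{\bv}{\bm v}
\newcommand{\bl}{\bm\lambda}
\newcommand{\btau}{\bm\tau}
\newcommand{\bz}{\bm 0}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\tB}{\widetilde{\mathcal B}}
\newcommand{\tW}{\widetilde{\mathcal W}}
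\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert#1\rvert\!\rvert\!\rvert}

\begin{document}
\begin{frontmatter}

\title{The Schur complement of a 3D fluid--2D plate interaction system:
sharp conditioning and a parameter-uniform preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Besabe and Lee recently reduced each time step of a Stokes fluid coupled to a hinged Kirchhoff plate to a Schur complement system for the pressure and the interface traction. They bounded its condition number by $O(h^{-7})$, and by $O(h^{-3})$ after preconditioning. In this work, we construct a preconditioner for the same matrix with condition number $O(1)$. The bound is independent of both mesh sizes, the time step, the viscosity, both densities and the rotational inertia. One application requires a pressure mass solve, two scalar Poisson solves in the fluid, and logarithmically many sparse solves on the plate. We also determine the exact order of the earlier condition numbers. For fixed physical parameters, equal mesh sizes and $\dt\le1$, it is $h^{-1}(\dt+h^2)^{-1/2}$ without preconditioning, $h^{-1}+\dt\,h^{-2}$ with the preconditioner of Besabe and Lee, and $(\dt+h^2)^{-1/2}$ with block Jacobi. We assume quasi-uniform meshes, continuous pressures and multipliers, and discrete inf-sup conditions. These conditions are verified for the elements used by Besabe and Lee when every mesh element has an interior vertex and the interface meshes are either nested or sufficiently finer on the fluid side. Neither domain has to be convex.
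\end{abstract}

\begin{keyword}
Fluid-structure interaction \sep Kirchhoff plate \sep Schur complement method \sep
Parameter-robust preconditioning \sep Added-mass effect
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

When an incompressible fluid is bounded by a thin elastic wall, any motion of the wall accelerates the fluid throughout the domain. This added-mass effect is a main obstacle for partitioned methods in fluid-structure interaction (FSI), and it is strongest for light structures \cite{Causin}. A solver for such problems should therefore be insensitive to the densities as well as to the mesh and the time step.

Domain decomposition offers several remedies. One is to iterate between the subproblems with Robin transmission conditions \cite{Badia}. Another, developed by de Castro, Lee and Wiecek \cite{deCastro}, is to solve a Schur complement system for the pressure and an interface Lagrange multiplier, after which the fluid and the structure decouple. Besabe and Lee \cite{BL} applied the second approach to a 3D Stokes fluid and a 2D plate, using their mixed formulation \cite{BL0}. Their system matrix has the form $\cS=\tB\tW^{-1}\tB^T$. They estimated $\kappa(\cS)$, proposed the preconditioner $\cM=\tB\tB^T$, and proved $\kappa(\cM^{-1}\cS)\le\kappa(\tW)$ \cite[Theorems 4.3 and 4.4]{BL}. For equal mesh sizes $h$ and $\dt\lesssim h$, their estimates give
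\[
\kappa(\cS)=O(h^{-7}),\qquad \kappa(\cM^{-1}\cS)=O(h^{-3}),
\]
with constants that depend on the physical parameters. We know of no better bounds for this system.

Uniform preconditioners are known for several parts of the problem. For the unsteady Stokes equations with rigid walls, the pressure preconditioner of Cahouet and Chabard \cite{CC} was analyzed in \cite{BP,MW,OPR}, and Mardal, Sch\"oberl and Winther \cite{MSW} removed the convexity assumption from that analysis. For steady flow, boundary multipliers are preconditioned by fractional surface Laplacians; see \cite{HKM,HKMW} for Stokes--Darcy problems and \cite{BD} for free surfaces. Such operators can be applied by rational approximation \cite{Budisa}. Xu and Yang \cite{XY} obtained robust preconditioners for monolithic FSI with a structure of full dimension. These results do not cover $\cS$. In fact, we show that no preconditioner that is symmetric positive definite and block diagonal in the pressure and the traction is uniform in $h$ and $\dt$.

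In this work, we prove two results under the discrete stability conditions of Assumption~\ref{ass}. Theorem~\ref{thm:sharp} gives the exact order of the condition number, for fixed physical parameters and $\dt\le 1$, of each of the three solvers compared in \cite{BL}. If $\dt$ is fixed as well, then $\kappa(\cS)\simeq h^{-1}$ and $\kappa(\cM^{-1}\cS)\simeq h^{-2}$, so no analysis of $\cM$ can produce a uniform bound. Our main result, Theorem~\ref{thm:main}, gives an explicit matrix $\cC$ such that
\[
\kappa(\cC\cS)\le C
\]
with $C$ independent of the mesh sizes, the time step and all physical parameters. Applying $\cC$ involves no coupled fluid-plate solve.

Two features of the plate need particular care. First, the pressure is free at the edge of the plate while the velocity and the displacement vanish there. The interface problem thus involves both a Neumann and a Dirichlet Laplacian, which do not commute. We combine them through a filter at the wave number where the plate impedance equals the added mass. Second, the plate operator has order four and does not act on the multiplier space. We transfer it to that space without using elliptic regularity.

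The paper proceeds as follows. Sec.~\ref{sec:gov} recalls the model, and Sec.~\ref{sec:disc} gives the discretization, our assumptions and the Schur complement system. Both theorems are proved in Sec.~\ref{sec:cond}. Sec.~\ref{sec:num} reduces the preconditioner to sparse solves, and Sec.~\ref{sec:concl} concludes.

\section{Governing Equations}\label{sec:gov}

Let $\Of\subset\mathbb R^3$ be a bounded, connected Lipschitz polyhedron. The plate $\Op$ is an open, connected Lipschitz polygon in one of its faces, with constant outward normal $\bn$. The rest of the boundary, $S=\partial\Of\setminus\overline{\Omega}_p$, is rigid. The model of \cite{BL} for the velocity $\bm u$, the pressure $p$, the displacement $w$ and the bending variable $z$ is
\begin{align*}
&\rho_f\partial_t\bm u-\nabla\cdot\bm\sigma_f=\bm f,\qquad \nabla\cdot\bm u=0&&\text{in }\Of,\\
&\rho_p\partial_{tt}w+\rho\,\partial_{tt}z-\Delta z=-\bm g\cdot\bn,\qquad z=-\Delta w&&\text{in }\Op,\\
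&\bm u=\partial_tw\,\bn,\qquad \bm g=\bm\sigma_f\bn&&\text{on }\Op,
\end{align*}
with $\bm u=\bz$ on $S$, $w=z=0$ on $\partial\Op$, and initial conditions. Here $\bm\sigma_f=2\nu_fD(\bm u)-p\bm I$, and $D(\bm u)$ is the symmetric gradient. The parameters $\rho_f,\nu_f,\rho_p>0$ and $\rho\ge0$ are arbitrary. The traction $\bm g$ is the Lagrange multiplier for the kinematic condition.

We write $(\cdot,\cdot)_\Of$ and $\norm{\cdot}_\Of$ for the inner product and norm of $L^2(\Of)$. Without a subscript they refer to $L^2(\Op)$, and functions on $\Of$ are then replaced by their traces.

\section{Fully discrete problem}\label{sec:disc}

Let $\mathcal T_{h_f}$ and $\mathcal T_{h_p}$ be shape regular, quasi-uniform simplicial meshes of $\Of$ and $\Op$, with $h_f,h_p\le1$. We suppose that $\overline\Omega_p$ is a union of faces of $\mathcal T_{h_f}$, and call these faces the \emph{induced mesh}. We use continuous Lagrange spaces of fixed degrees $k_u,k_p,k_w,k_g\ge1$:
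\begin{itemize}
\item on $\mathcal T_{h_f}$, the velocities $\bm U_h$ of degree $k_u$, which vanish on $S$, and the pressures $Q_h$ of degree $k_p$;
\item on $\mathcal T_{h_p}$, the displacements $W_h\subset H^1_0(\Op)$ of degree $k_w$, and the multipliers $\bm G_h=X_h^3$, where $X_h$ has degree $k_g$ and no boundary condition.
\end{itemize}
The computations of \cite{BL} use $(k_u,k_p,k_w,k_g)=(2,1,2,1)$. Put $\bm U_h^0=\bm U_h\cap[H_0^1(\Of)]^3$. The traces on $\Op$ of $\bm U_h$ and $Q_h$ are denoted by $Y_h^3$ and $Z_h$, so that $Y_h\subset H^1_0(\Op)$.

The notation $x\lesssim y$ means $x\le Cy$, where $C$ depends only on the domains, the degrees, the mesh regularity constants and the constants in Assumption~\ref{ass}. We write $x\simeq y$ if $x\lesssim y\lesssim x$. A pair of spaces $(Z,Y)$ on $\Op$ is called \emph{$\delta$-stable} if
\[
\norm{z}\lesssim\sup_{\zeta\in Y}\frac{(z,\zeta)}{\norm{\zeta}_\delta}\quad\forall z\in Z,
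\qquad\text{where }\norm{\zeta}_\delta^2=\norm{\zeta}^2+\delta^2\norm{\nabla\zeta}^2 .
\]

\begin{assumption}\label{ass}
We have $h_f\lesssim h_p$, and the following conditions hold.
\begin{itemize}
\item[(H1)] $\norm{\nabla q}_\Of\lesssim\sup_{\bv\in\bm U_h^0}(\bv,\nabla q)_\Of/\norm{\bv}_\Of$ for all $q\in Q_h$.
\item[(H2)] The pairs $(X_h,W_h)$ and $(X_h,Y_h)$ are $h_p$-stable, and $(Z_h,Y_h)$ is $h_f$-stable.
\end{itemize}
\end{assumption}

This assumption takes the place of the inf-sup condition in \cite[Lemma 3.1]{BL}. Some compatibility is necessary. If $\dim X_h>\dim Y_h$, a nonzero tangential multiplier annihilates all test functions and the discrete problem is singular. The next lemma covers the degrees used in \cite{BL}. Its proof of (H1) is the classical one for Taylor--Hood elements \cite{Verfurth,Boffi}.

\begin{lemma}\label{lem:ass}
Let $k_u>\max\{k_p,k_g\}$ and $k_w>k_g$. Suppose that every tetrahedron has a vertex in $\Of$, and that every triangle of $\mathcal T_{h_p}$ and of the induced mesh has a vertex in $\Op$. Then Assumption~\ref{ass} holds if the induced mesh equals or refines $\mathcal T_{h_p}$. It also holds for unrelated meshes if $h_f\le c_0h_p$, where $c_0>0$ depends only on the domains, the degrees and the mesh regularity.
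\end{lemma}

\begin{proof}
Let $\phi_a$ be the piecewise linear hat function of a vertex $a$, and $\bm t_e$ a unit tangent of an edge $e=[a,b]$. Given $q\in Q_h$, put $\bv=\sum_e\phi_a\phi_b(\bm t_e\cdot\nabla q)\bm t_e$, summing over the edges not contained in $\partial\Of$. The product $\phi_a\phi_b$ vanishes on faces that do not contain $e$, and $\bm t_e\cdot\nabla q$ is continuous across those that do. Hence $\bv\in\bm U_h^0$. Each tetrahedron has three such edges at its interior vertex, so scaling gives $(\bv,\nabla q)_\Of\gtrsim\norm{\nabla q}_\Of^2$ and $\norm{\bv}_\Of\lesssim\norm{\nabla q}_\Of$. This proves (H1).

For $z\in X_h$ or $z\in Z_h$, let $\theta$ be the sum of the hat functions of the interior vertices of the corresponding surface mesh, and let $\delta=h_p$ or $h_f$, respectively. Scaling gives $(z,\theta z)\gtrsim\norm z^2$ and $\norm{\theta z}_\delta\lesssim\norm z$. The function $\theta z$ belongs to the required test space, except for the pair $(X_h,Y_h)$ on unrelated meshes. In that case we use its Scott--Zhang interpolant in $Y_h$. This is stable in $H^1$, and its $L^2$ error is at most $Ch_f\norm{\nabla(\theta z)}\le Cc_0\norm z$, which is absorbed for small $c_0$.
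\end{proof}

\subsection{Schur complement system}

Define $L_h:W_h\to W_h$ by $(L_h\eta,\varphi)=(\nabla\eta,\nabla\varphi)$ for $\varphi\in W_h$. We identify finite element functions with their nodal coefficient vectors, and operators with their matrices. For $y=(q,\bl)\in Q_h\times\bm G_h$, the symmetric matrices $\mathcal W_f,\tW_p$ and the coupling matrices $\mathcal A_f,\widetilde{\mathcal A}_p$ of \cite{BL} are determined by
\begin{align*}
\bv^T\mathcal W_f\bv&=\rho_f\norm{\bv}_\Of^2+2\nu_f\dt\norm{D(\bv)}_\Of^2,
& y^T\mathcal A_f\bv&=(\nabla\cdot\bv,q)_\Of+(\bv,\bl),\\
\eta^T\tW_p\eta&=\rho_p\norm\eta^2+\rho\norm{\nabla\eta}^2+\dt^2\norm{L_h\eta}^2,
& y^T\widetilde{\mathcal A}_p\eta&=(\eta,\bl\cdot\bn).
\end{align*}
Consider a backward Euler step of length $\dt>0$. After eliminating $z_h=L_hw_h$ and setting $\eta=w_h/\dt$ and $y=\dt\,(p_h,\bm g_h)$, it reads
\[
\mathcal W_f\bm u_h-\mathcal A_f^Ty=d_1,\qquad
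\tW_p\eta+\widetilde{\mathcal A}_p^Ty=d_2,\qquad
\mathcal A_f\bm u_h-\widetilde{\mathcal A}_p\eta=d_3,
\]
with known right-hand sides. Eliminating $\bm u_h$ and $\eta$ leaves an equation for $y$ with the matrix
\begin{equation}\label{eq:S}
\cS=\mathcal A_f\mathcal W_f^{-1}\mathcal A_f^T+\widetilde{\mathcal A}_p\tW_p^{-1}\widetilde{\mathcal A}_p^T=\tB\tW^{-1}\tB^T,
\end{equation}
where $\tB=[\mathcal A_f\ \ \widetilde{\mathcal A}_p]$ and $\tW=\operatorname{diag}(\mathcal W_f,\tW_p)$. For $\cS$ and its preconditioned versions, $\kappa$ denotes the ratio of the largest to the smallest eigenvalue.

\section{Conditioning of the Schur complement matrix}\label{sec:cond}

Assumption~\ref{ass} is in force from now on. We first describe the quadratic form of $\cS$ up to uniform constants. From this description we read off the condition numbers, and then build the preconditioner.

Introduce
\begin{equation}\label{eq:param}
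\begin{aligned}
\alpha&=\rho_f+\nu_f\dt, & \eps^2&=\frac{\nu_f\dt+\rho_fh_f^2}{\alpha},\\
\psi(t)&=\frac1{\eps\sqrt{1+\eps^2t}},\qquad & \omega(t)&=\frac{\alpha}{\rho_p+\rho t+\dt^2t^2}.
\end{aligned}
\end{equation}
Then $h_f\le\eps\le1$. The number $\eps$ is the thickness of the discrete viscous boundary layer, and $\psi$ and $\omega$ will describe the compliance of this layer and of the plate. Put $\tn{\bv}^2=\norm\bv_\Of^2+\eps^2\norm{\nabla\bv}_\Of^2$. By Korn's inequality and the inverse inequality,
\begin{equation}\label{eq:Wf}
\bv^T\mathcal W_f\bv\simeq\alpha\tn\bv^2\qquad\forall\bv\in\bm U_h .
\end{equation}
On $L^2(\Of)\times[L^2(\Op)]^3$ we define the seminorm
\[
F(q,\bl)=\sup_{\bv\in\bm U_h}\frac{(\nabla\cdot\bv,q)_\Of+(\bv,\bl)}{\tn\bv}.
\]

For a nonnegative self-adjoint operator $L$ and a function $f\ge0$, write $\norm g_{f(L)}=\norm{f(L)^{1/2}g}$. Scalar operators act on vector fields componentwise. Let $L_D$ and $L_N$ be the Dirichlet and Neumann realizations of $-\Delta$ on $\Op$. Then $\abs g_{1/2}\coloneqq\norm g_{L_N^{1/2}}$ is equivalent to the seminorm of $H^{1/2}(\Op)$, and $\norm g_{L_D^{1/2}}$ to the norm of $H^{1/2}_{00}(\Op)$.

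The following known facts will be used; see \cite{SZ,TW,McLean} for the first three.
\begin{enumerate}
\item The Scott--Zhang interpolant on a mesh of size $h$ preserves finite element boundary values and satisfies $\norm{u-I_hu}_{L^2}+h\norm{\nabla I_hu}_{L^2}\lesssim h\norm{\nabla u}_{L^2}$. In particular $\tn{I_h\bv}\lesssim\tn\bv$, since $h_f\le\eps$.

\item Let $O$ be $\Of$ or $\Op$, and let $O_\delta$ consist of its points at distance less than $\delta\le1$ from $\partial O$. For $u\in H^1(O)$,
\begin{equation}\label{eq:strip}
\norm u_{\partial O}^2\lesssim\delta^{-1}\norm u_O^2+\delta\norm{\nabla u}_O^2,\qquad
\norm u_{O_\delta}^2\lesssim\delta\norm u_{\partial O}^2+\delta^2\norm{\nabla u}_O^2 .
\end{equation}

\item We have $\abs u_{1/2}\lesssim\norm{\nabla u}_\Of$ for $u\in H^1(\Of)$, and each $g\in H^{1/2}(\Op)$ has an extension $u$ with $\norm{\nabla u}_\Of\lesssim\abs g_{1/2}$. The trace maps $\{u\in H^1(\Of):u|_S=0\}$ boundedly onto $H^{1/2}_{00}(\Op)$ and has a bounded right inverse.

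\item The uniform inf-sup condition \cite[Theorem 3.1 of the arXiv version]{MSW} holds on every bounded Lipschitz domain. It states that, for $q\in L^2(\Of)$ and uniformly in $\eps\in(0,1]$,
\begin{equation}\label{eq:MSW}
\inf_{r\in H^1(\Of)}\bigl(\eps^{-1}\norm{q-r}_\Of+\norm{\nabla r}_\Of\bigr)\lesssim\sup_{\bv\in[H_0^1(\Of)]^3}\frac{(\nabla\cdot\bv,q)_\Of}{\tn\bv}.
\end{equation}
It is stated there for $q$ of mean zero; both sides are unchanged by adding a constant to $q$.

\item By the spectral theorem,
$\norm g_{L^{1/2}}^2=\frac2\pi\int_0^\infty\min_x\bigl(\norm{g-x}^2+s^{-2}\norm x_L^2\bigr)\,ds$.
Hence, if a linear map satisfies $\norm{\Pi x}\lesssim\norm x$ and $\norm{\Pi x}_{K}\lesssim\norm x_L$, then $\norm{\Pi x}_{K^{1/2}}\lesssim\norm x_{L^{1/2}}$. We refer to this as \emph{interpolation}.
\end{enumerate}

We begin with a Fortin-type projection.

\begin{lemma}\label{lem:proj}
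Let $(Z,Y)$ be one of the pairs in (H2). There is a projection $\Pi$ of $L^2(\Op)$ onto $Z$ whose adjoint $\Pi^*$ takes values in $Y$, and such that
\[
\norm{\Pi f}\lesssim\norm f,\qquad\norm{\nabla\Pi g}\lesssim\norm{\nabla g},\qquad\norm{\nabla\Pi^*w}\lesssim\norm{\nabla w}
\]
for $f\in L^2(\Op)$, $g\in H^1(\Op)$ and $w\in H^1_0(\Op)$. The second bound also holds for the orthogonal projection onto $Z$.
\end{lemma}

\begin{proof}
Let $\delta$ be the mesh size attached to the pair, and let $P$ be the orthogonal projection onto $Z$. Define $T:L^2(\Op)\to Y$ by
\[
(Tf,\zeta)+\delta^2(\nabla Tf,\nabla\zeta)=(f,\zeta)\qquad\forall\zeta\in Y.
\]
Then $T$ is self-adjoint and $\norm{Tf}_\delta^2=(f,Tf)\le\norm f^2$. Stability means that $(z,Tz)\gtrsim\norm z^2$ on $Z$, so $T_Z=PT|_Z$ has a uniformly bounded inverse. Thus $\Pi=T_Z^{-1}PT$ is a uniformly bounded projection onto $Z$. Its adjoint $\Pi^*=TT_Z^{-1}P$ takes values in $Y$ and satisfies $\norm{\Pi^*f}_\delta\lesssim\norm f$. The second bound, for $\Pi$ and likewise for $P$, follows from $\Pi g=I_hg+\Pi(g-I_hg)$ and the inverse inequality in $Z$.

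Let $w\in H_0^1(\Op)$. The function $Tw$ minimizes $\norm{w-\zeta}^2+\delta^2\norm{\nabla\zeta}^2$ over $Y$, and the mesh size of $Y$ is $\lesssim\delta$. Comparison with the Scott--Zhang interpolant gives $\norm{w-Tw}+\delta\norm{\nabla Tw}\lesssim\delta\norm{\nabla w}$. Moreover, $\norm{T(w-Pw)}_\delta\le\norm{w-Pw}\lesssim\delta\norm{\nabla w}$. Hence $\zeta=TPw$ satisfies $\norm{w-\zeta}+\delta\norm{\nabla\zeta}\lesssim\delta\norm{\nabla w}$. Since $\Pi^*\zeta=\zeta$, we have $\Pi^*w=\zeta+\Pi^*(w-\zeta)$, and the third bound follows.
\end{proof}

Next we define two Laplacians on $X_h$. Let $P_X$ and $P_W$ be the orthogonal projections onto $X_h$ and $W_h$, and set
\begin{equation}\label{eq:AD}
A_D^{-1}=P_XL_h^{-1}P_W|_{X_h},\qquad (A_Ng,x)=(\nabla g,\nabla x)\quad\forall g,x\in X_h .
\end{equation}
By (H2), $\norm{P_Wx}\simeq\norm x$ on $X_h$, so $A_D$ is well defined, self-adjoint and positive. Although $X_h$ carries no boundary condition, $A_D$ represents the hinged plate, including its fourth-order term.

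\begin{lemma}\label{lem:AD}
Let $g\in X_h$.
\begin{itemize}
\item[(a)] Uniformly over all nonzero polynomials $\ell(t)=c_0+c_1t+c_2t^2$ with $c_i\ge0$,
\[
\sup_{\eta\in W_h}\frac{(g,\eta)^2}{(\ell(L_h)\eta,\eta)}\simeq\norm g^2_{\ell(A_D)^{-1}} .
\]
\item[(b)] The eigenvalues $t$ of $A_D$ satisfy $1\lesssim t\lesssim h_p^{-2}$. Moreover, $\norm g_{A_N}\lesssim\norm g_{A_D}$ and $\abs g_{1/2}\simeq\norm g_{A_N^{1/2}}\lesssim\norm g_{A_D^{1/2}}$.
\item[(c)] We have $\norm g_{(A_D+t)^{-1}}\simeq\norm g_{(L_D+t)^{-1}}$ uniformly in $t\ge0$, and $\norm g_{\psi(A_D)}\simeq\norm g_{\psi(L_D)}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $V=L_h^{-1}P_WX_h\subset W_h$. For $x\in X_h$ put $\eta=L_h^{-1}P_Wx$ and $\xi=P_X\eta=A_D^{-1}x$. The map $\eta\mapsto\xi$ is a bijection from $V$ onto $X_h$. We claim that
\begin{equation}\label{eq:V}
\norm\eta\simeq\norm\xi,\qquad\norm{\nabla\eta}^2=(A_D\xi,\xi),\qquad\norm{L_h\eta}\simeq\norm{A_D\xi}.
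\end{equation}
The last two relations follow from $\norm{\nabla\eta}^2=(x,\eta)=(x,\xi)$ and $L_h\eta=P_Wx$. The inverse inequality gives $h_p^2\norm x\lesssim h_p^2\norm{L_h\eta}\lesssim\norm\eta$. Therefore
\[
\norm\eta^2-\norm\xi^2=\norm{\eta-P_X\eta}^2\lesssim h_p^2\norm{\nabla\eta}^2=h_p^2(x,\xi)\lesssim\norm\eta\norm\xi ,
\]
which, with $\norm\xi\le\norm\eta$, proves the first relation.

Since $(g,\eta)=(g,\xi)$, \eqref{eq:V} proves (a) with the supremum restricted to $V$. Let $P_V:W_h\to V$ be the projection that is orthogonal for $(\nabla\cdot,\nabla\cdot)$. For $\varphi\in W_h$ and $x\in X_h$,
\[
(x,\varphi-P_V\varphi)=\bigl(\nabla L_h^{-1}P_Wx,\nabla(\varphi-P_V\varphi)\bigr)=0 .
\]
Thus $P_XP_V\varphi=P_X\varphi$, and \eqref{eq:V} yields $\norm{P_V\varphi}\lesssim\norm\varphi$. For $\chi\in W_h$ it follows that
\[
(L_hP_V\varphi,\chi)=(\nabla\varphi,\nabla P_V\chi)=(L_h\varphi,P_V\chi)\lesssim\norm{L_h\varphi}\norm\chi .
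\]
So $P_V$ preserves $(g,\varphi)$ and is bounded in each of the norms $\norm\varphi$, $\norm{\nabla\varphi}$ and $\norm{L_h\varphi}$. The suprema over $V$ and $W_h$ are therefore equivalent, which proves (a).

The eigenvalue bounds in (b) follow from \eqref{eq:V} and $\norm\eta\lesssim\norm{\nabla\eta}\lesssim h_p^{-1}\norm\eta$. By Lemma~\ref{lem:proj}, $\norm{\nabla\xi}=\norm{\nabla P_X\eta}\lesssim\norm{\nabla\eta}=\norm\xi_{A_D}$. The rest of (b) follows by interpolation, applied to the identity of $X_h$, to the inclusion $X_h\subset L^2(\Op)$, and to $P_X$.

For (c), use (a) with $\ell(s)=t+s$. Let $\Pi$ belong to the pair $(X_h,W_h)$. Then $(g,\Pi^*w)=(g,w)$, and $\Pi^*$ is bounded in $L^2$ and in $H_0^1$. Hence the supremum over $W_h$ is equivalent to the supremum of $(g,w)^2/(t\norm w^2+\norm{\nabla w}^2)$ over $H^1_0(\Op)$, which equals $\norm g^2_{(L_D+t)^{-1}}$. The last claim follows from $\psi(t)=\frac2{\pi\eps^2}\int_0^\infty(t+\eps^{-2}+s^2)^{-1}ds$.
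\end{proof}

By \eqref{eq:S}, \eqref{eq:Wf} and Lemma~\ref{lem:AD}(a), every $y=(q,\bl)\in Q_h\times\bm G_h$ satisfies
\begin{equation}\label{eq:s}
\alpha\,y^T\cS y\simeq s(y)\coloneqq F(q,\bl)^2+\norm{\bl\cdot\bn}_{\omega(A_D)}^2 .
\end{equation}

To compare the Neumann and Dirichlet scales we use the filter $\Phi_k(t)=k^2/(k^2+t)$. It satisfies $\Phi_k(t)\le\min\{1,k^2/t\}$ and $1-\Phi_k(t)\le\min\{1,t/k^2\}$, and it increases with $k$. Since $\omega(t)$ is nonincreasing and $t^2\omega(t)$ is nondecreasing, we obtain for $k,t>0$
\begin{align}
\omega(k^2)\Phi_k(t)^2&\le\omega(t), & k\Phi_k(t)&\le\psi(t)\quad\text{if }k\le1/\eps,\label{eq:f1}\\
\omega(t)(1-\Phi_k(t))^2&\le\omega(k^2), & t^{1/2}\Phi_k(t)^2&\le k.\label{eq:f2}
\end{align}
For $\mu,g\in X_h$ let
\[
\Theta(\mu,g)=\abs g_{1/2}^2+\norm{\mu+g}_{\psi(A_D)}^2+\norm\mu_{\omega(A_D)}^2 .
\]

\begin{lemma}\label{lem:L2}
The following estimates hold.
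\begin{itemize}
\item[(a)] $\eps^{-1}\norm g^2\lesssim\abs g_{1/2}^2+\norm g^2_{\psi(L_D)}$ for $g\in H^{1/2}(\Op)$.
\item[(b)] $\min\{k,\omega(k^2)\}\norm g^2\lesssim\Theta(\mu,g)$ for $\mu,g\in X_h$ and $1\le k\le1/\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
We first show that, for all $k\ge1$ and $g\in H^{1/2}(\Op)$,
\begin{equation}\label{eq:key}
\norm g^2\lesssim k^{-1}\abs g_{1/2}^2+\norm g_{\Phi_k(L_D)}^2 .
\end{equation}
Suppose that $g\in H^1(\Op)$. Let $O=\Op$ and $\delta=1/(Mk)$ with $M\ge1$. The second inequality in \eqref{eq:strip}, followed by the first with $1/k$ in place of $\delta$, gives
\[
\norm g_{O_\delta}^2\le CM^{-1}\bigl(\norm g^2+k^{-2}\norm{\nabla g}^2\bigr).
\]
Fix $M$ so that $CM^{-1}\le1/2$, and put $\chi=\min\{1,\operatorname{dist}(\cdot,\partial\Op)/\delta\}$. From $\norm g^2\le(g,\chi g)+\norm g_{O_\delta}^2$ we get $\norm g^2\le2(g,\chi g)+k^{-2}\norm{\nabla g}^2$. Since $\chi g\in H_0^1(\Op)$ and $\abs{\nabla\chi}\le Mk$,
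\[
(g,\chi g)\le\norm g_{\Phi_k(L_D)}\bigl(\norm{\chi g}^2+k^{-2}\norm{\nabla(\chi g)}^2\bigr)^{1/2}
\lesssim\norm g_{\Phi_k(L_D)}\bigl(\norm g+k^{-1}\norm{\nabla g}\bigr).
\]
Young's inequality yields $\norm g^2\lesssim k^{-2}\norm{\nabla g}^2+\norm g^2_{\Phi_k(L_D)}$. For general $g$, apply this bound to the component $g_0$ of $g$ belonging to the eigenvalues of $L_N$ in $[0,k^2]$. As $\norm{g-g_0}^2+k^{-2}\norm{\nabla g_0}^2\le k^{-1}\abs g_{1/2}^2$ and $\Phi_k\le1$, we obtain \eqref{eq:key}.

Part (a) follows from \eqref{eq:key} with $k=1/\eps$ and \eqref{eq:f1}. For $g\in X_h$, Lemma~\ref{lem:AD}(c) gives $\norm g^2_{\Phi_k(L_D)}\lesssim\norm{\Phi_k(A_D)g}\norm g$. By \eqref{eq:key} and Young's inequality,
\[
\norm g^2\lesssim k^{-1}\abs g_{1/2}^2+\norm{\Phi_k(A_D)(\mu+g)}^2+\norm{\Phi_k(A_D)\mu}^2 .
\]
Multiplying by $\min\{k,\omega(k^2)\}$ and using \eqref{eq:f1} proves (b).
\end{proof}

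We turn to the fluid. Define the Robin norm $\norm r_R^2=\norm{\nabla r}_\Of^2+\eps^{-1}\norm r^2$. For $g\in X_h$, let $Eg$ be the minimizer of $\norm{\nabla r}_\Of^2+\eps^{-1}\norm{r-g}^2$ over $r\in Q_h$. Then
\begin{equation}\label{eq:E}
\norm{\nabla Eg}_\Of^2+\eps^{-1}\norm{Eg-g}^2\lesssim\abs g_{1/2}^2 .
\end{equation}
Indeed, take $r=I_hu$, where $u$ extends $g$ and $\norm{\nabla u}_\Of\lesssim\abs g_{1/2}$. By \eqref{eq:strip} with $\delta=h_f$, we have $\norm{r-g}^2\lesssim h_f\norm{\nabla u}_\Of^2$, and $h_f\le\eps$.

\begin{lemma}\label{lem:fluid}
Let $q\in Q_h$ and $\bl\in\bm G_h$.
\begin{itemize}
\item[(a)] We have $F(q,\bz)\lesssim\min\{\eps^{-1}\norm q_\Of,\norm q_R\}$ and $F(0,\bl)\simeq\norm\bl_{\psi(A_D)}$. Moreover, $F(Eg,-g\bn)\lesssim\abs g_{1/2}$ for all $g\in X_h$.
\item[(b)] There is $g\in X_h$ with $\abs g_{1/2}+\norm{\bl+g\bn}_{\psi(A_D)}\lesssim F(q,\bl)$.
\item[(c)] There is $r\in Q_h$ with $\eps^{-1}\norm{q-r}_\Of+\norm r_R\lesssim F(q,\bz)$.
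\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: tractions.} Let $\Pi$ be the projection of Lemma~\ref{lem:proj} for $(X_h,Y_h)$ or for $(Z_h,Y_h)$. We claim that
\begin{equation}\label{eq:trac}
\norm{\Pi\btau}_{\psi(L_D)}\lesssim F(0,\btau)\lesssim\norm\btau_{\psi(L_D)}\le\eps^{-1/2}\norm\btau\qquad\forall\btau\in[L^2(\Op)]^3 .
\end{equation}
Since $1/\psi(t)\simeq\eps+\eps^2t^{1/2}$, the norm dual to $\norm\cdot_{\psi(L_D)}$ is equivalent to
\[
\norm{\bm w}_*=\bigl(\eps\norm{\bm w}^2+\eps^2\norm{\bm w}^2_{L_D^{1/2}}\bigr)^{1/2}.
\]
The trace theorem and \eqref{eq:strip} give $\norm\bv_*\lesssim\tn\bv$ on $\bm U_h$, which proves the upper bound for $F(0,\btau)$.

Conversely, let $\bm\zeta\in Y_h^3$. Choose an extension $\bm u$ that vanishes on $S$ and has $\norm{\nabla\bm u}_\Of\lesssim\norm{\bm\zeta}_{L_D^{1/2}}$. With $\chi=\max\{0,1-\operatorname{dist}(\cdot,\partial\Of)/\eps\}$, the second inequality in \eqref{eq:strip} gives $\tn{\chi\bm u}\lesssim\norm{\bm\zeta}_*$. The function $I_h(\chi\bm u)\in\bm U_h$ obeys the same bound and has trace $\bm\zeta$. Hence $(\btau,\bm\zeta)\lesssim F(0,\btau)\norm{\bm\zeta}_*$. By interpolation, $\Pi^*$ is bounded in $\norm\cdot_*$. Therefore $(\Pi\btau,\bm w)=(\btau,\Pi^*\bm w)\lesssim F(0,\btau)\norm{\bm w}_*$ for all $\bm w\in[H^{1/2}_{00}(\Op)]^3$, and \eqref{eq:trac} follows.

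\emph{Step 2: proof of (a).} The bound $F(q,\bz)\lesssim\eps^{-1}\norm q_\Of$ is immediate. The equivalence for $F(0,\bl)$ follows from \eqref{eq:trac} and Lemma~\ref{lem:AD}(c). For $r\in Q_h$ and $\bv\in\bm U_h$, Green's formula reads
\begin{equation}\label{eq:green}
(\nabla\cdot\bv,r)_\Of-(\bv,r\bn)=-(\bv,\nabla r)_\Of .
\end{equation}
Thus $F(r,-r\bn)\le\norm{\nabla r}_\Of$, and by \eqref{eq:trac},
$F(r,-g\bn)\lesssim\norm{\nabla r}_\Of+\eps^{-1/2}\norm{r-g}$.
The remaining two bounds follow by taking $(r,g)=(q,0)$, and by taking $r=Eg$ and using \eqref{eq:E}.

\emph{Step 3: splitting the pressure.} We use Verf\"urth's argument \cite{Verfurth}. Let $F_0\le F(q,\bl)$ be the supremum defining $F(q,\bl)$, restricted to $\bm U_h^0$. Since $\tn\bv\lesssim(\eps/h_f)\norm\bv_\Of$ on $\bm U_h$, condition (H1) gives $(h_f/\eps)\norm{\nabla q}_\Of\lesssim F_0$. Hence, for $\bv\in[H_0^1(\Of)]^3$,
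\begin{align*}
(\nabla\cdot\bv,q)_\Of&=(\nabla\cdot I_h\bv,q)_\Of-(\bv-I_h\bv,\nabla q)_\Of\\
&\lesssim F_0\tn\bv+h_f\norm{\nabla\bv}_\Of\norm{\nabla q}_\Of\lesssim F_0\tn\bv .
\end{align*}
Apply \eqref{eq:MSW} and take the Scott--Zhang interpolant of the resulting function. As $h_f\le\eps$, we obtain $r\in Q_h$ with
\begin{equation}\label{eq:r1}
\eps^{-1}\norm{q-r}_\Of+\norm{\nabla r}_\Of\lesssim F(q,\bl).
\end{equation}
The identity $(0,\bl+r\bn)=(q,\bl)-(q-r,\bz)-(r,-r\bn)$ and Step 2 then show that
\begin{equation}\label{eq:r2}
F(0,\bl+r\bn)\lesssim F(q,\bl).
\end{equation}

\emph{Step 4: proof of (b) and (c).} For (b), use the projection for $(X_h,Y_h)$ and put $g=\Pi(r|_\Op)$. By interpolation, $\abs g_{1/2}\lesssim\abs r_{1/2}\lesssim\norm{\nabla r}_\Of$. Since $\bl+g\bn=\Pi(\bl+r\bn)$, the claim follows from \eqref{eq:trac}, \eqref{eq:r1}, \eqref{eq:r2} and Lemma~\ref{lem:AD}(c).

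For (c), take $\bl=\bz$ and use the projection for $(Z_h,Y_h)$, which fixes $r|_\Op$. Then \eqref{eq:trac} and \eqref{eq:r2} give $\norm r_{\psi(L_D)}\lesssim F(q,\bz)$. Lemma~\ref{lem:L2}(a) and \eqref{eq:r1} yield $\eps^{-1}\norm r^2\lesssim F(q,\bz)^2$, which together with \eqref{eq:r1} proves (c).
\end{proof}

We can now determine the condition numbers of the three solvers in \cite{BL}.

\begin{theorem}\label{thm:sharp}
Let Assumption~\ref{ass} hold, fix $\rho_f,\nu_f,\rho_p,\rho$, and let $0<\dt\le1$. Let $\cM=\tB\tB^T$, and let $\cD$ be the block diagonal part of $\cS$ with respect to $Q_h\times\bm G_h$. With constants that may also depend on the four fixed parameters,
\[
\kappa(\cS)\simeq\frac{h_p^2}{h_f^3\,(\dt+h_f^2)^{1/2}},\qquad
\kappa(\cM^{-1}\cS)\simeq\frac{h_p(h_p+\dt)}{h_f^3},\qquad
\kappa(\cD^{-1}\cS)\simeq\frac1{(\dt+h_f^2)^{1/2}} .
\]
The last lower bound holds for every symmetric positive definite matrix that is block diagonal with respect to $Q_h\times\bm G_h$.
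\end{theorem}

\begin{proof}
Here $\alpha\simeq1$, $\eps^2\simeq\dt+h_f^2$, $\omega\lesssim1$ and $\omega(1)\simeq1$. In particular $y^T\cS y\simeq s(y)$.

Given $y=(q,\bl)$, take $g$ from Lemma~\ref{lem:fluid}(b) and put $\btau=\bl+g\bn$. Then $\Theta(\bl\cdot\bn,g)\lesssim s(y)$, and Lemma~\ref{lem:L2}(b) with $k=1$ gives
\begin{equation}\label{eq:gt}
\norm g^2+\abs g_{1/2}^2+\norm\btau_{\psi(A_D)}^2\lesssim s(y).
\end{equation}
Since $(q-Eg,\bz)=y-(Eg,-g\bn)-(0,\btau)$, Lemma~\ref{lem:fluid}(a) shows that $F(q-Eg,\bz)^2\lesssim s(y)$. We now use Friedrichs' inequality $\norm r_\Of\lesssim\norm{\nabla r}_\Of+\norm r$ twice. With Lemma~\ref{lem:fluid}(c) it gives $\norm{q-Eg}_\Of^2\lesssim s(y)$. With \eqref{eq:E} and \eqref{eq:gt} it gives $\norm{Eg}_\Of^2\lesssim s(y)$. On the spectrum of $A_D$ we have $1/\psi\lesssim\eps+\eps^2/h_p\lesssim1+\dt/h_p$. Together with the upper bounds of Lemma~\ref{lem:fluid}(a), this proves
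\begin{equation}\label{eq:two}
\norm q_\Of^2+\frac{h_p}{h_p+\dt}\norm\bl^2\lesssim s(y)\lesssim\eps^{-2}\norm q_\Of^2+\eps^{-1}\norm\bl^2 .
\end{equation}
Next, $F(1,-\bn)=0$ by \eqref{eq:green}, so that $F(1,\bn)=2F(0,\bn)$. Also $F(0,\bn)^2\simeq\eps^{-1}$ by \eqref{eq:trac} and Lemma~\ref{lem:L2}(a). Hence
\begin{equation}\label{eq:test}
s(1,-\bn)\simeq1,\qquad s(1,\bn)\simeq s(0,\bn)\simeq\eps^{-1}.
\end{equation}

\emph{No preconditioner.} The Euclidean norm satisfies $\abs y^2\simeq h_f^{-3}\norm q_\Of^2+h_p^{-2}\norm\bl^2$. Since $h_f\lesssim h_p$ and $h_f\le\eps$, \eqref{eq:two} gives $h_f^3\abs y^2\lesssim s(y)\lesssim h_p^2\eps^{-1}\abs y^2$. By \eqref{eq:test}, these bounds are attained, up to constants, at $(1,-\bn)$ and at $(0,\bn)$.

\emph{The preconditioner $\cM$.} Define $F_\circ$ like $F$, with $\norm\bv_\Of$ in the denominator. Then $F\le F_\circ\lesssim(\eps/h_f)F$. The scaling of the nodal bases and $\norm{P_Wx}\simeq\norm x$ give
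\[
y^T\cM y=\abs{\mathcal A_f^Ty}^2+\abs{\widetilde{\mathcal A}_p^Ty}^2\simeq h_f^3F_\circ(y)^2+h_p^2\norm{\bl\cdot\bn}^2 .
\]
Using \eqref{eq:two} and $h_f\eps^2\lesssim h_p(h_p+\dt)$, we find
\begin{equation}\label{eq:Mb}
h_f^3\,s(y)\lesssim y^T\cM y\lesssim h_p(h_p+\dt)\,s(y).
\end{equation}
To attain the left bound, take $y=(q,\bz)$ with $q(\bm x)=(\bm x-\bm x_0)\cdot\bn$ and $\bm x_0\in\Op$. This $q$ vanishes on $\Op$, so $F_\circ(y)\lesssim1$ by \eqref{eq:green}, while $s(y)\gtrsim1$ by \eqref{eq:two}.

If $\dt\le h_p$, the right bound in \eqref{eq:Mb} is attained at $(1,-\bn)$. If $\dt>h_p$, let $\xi$ be an eigenfunction for the largest eigenvalue $t$ of $A_D$, with $\norm\xi=1$. Lemma~\ref{lem:AD}(b), applied to a hat function, shows that $t\simeq h_p^{-2}$. For $y=(0,\xi\bn)$ we get
\[
s(y)\lesssim\psi(t)+\omega(t)\lesssim\frac{h_p}{\dt}+\frac{h_p^4}{\dt^2}\lesssim\frac{h_p}{\dt},\qquad y^T\cM y\gtrsim h_p^2 ,
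\]
so the right bound is attained again.

\emph{Block diagonal preconditioners.} By \eqref{eq:gt} and $\psi\le\eps^{-1}$, we have $s(0,\bl)\lesssim\eps^{-1}s(y)$. The triangle inequality then gives $s(y)\lesssim s(q,\bz)+s(0,\bl)\lesssim\eps^{-1}s(y)$, so $\kappa(\cD^{-1}\cS)\lesssim\eps^{-1}$. Any block diagonal quadratic form takes the same value at $(1,\bn)$ and $(1,-\bn)$. The lower bound therefore follows from \eqref{eq:test}.
\end{proof}

The vector $(1,-\bn)$ is responsible for growth in all three cases. It is the simplest of the pairs $(Eg,-g\bn)$, in which the traction balances the pressure. Their energy is bounded by $\abs g_{1/2}^2+\norm g^2_{\omega(A_D)}$, where the first term comes from the added mass and the second from the plate. This suggests a separate correction on these pairs. The two terms balance at the wave number $k_*$ in the following definition:
\begin{equation}\label{eq:k}
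k_*=\min\{k\ge1:\omega(k^2)\le k\},\qquad\beta=\omega(k_*^2),\qquad
J=\begin{cases}I,&k_*=1,\\ I-\Phi_{k_*}(A_D),&k_*>1.\end{cases}
\end{equation}
We have $\beta\le k_*$. If $k_*>1$, then $\beta=k_*$, that is, $\rho_p+\rho k_*^2+\dt^2k_*^4=\alpha/k_*$. For $g_1,g_2\in X_h$ put
\[
\Lambda(g_1,g_2)=\norm{g_1}^2_{A_D^{1/2}+\omega(A_D)}+\norm{g_2}^2_{A_N^{1/2}+\beta}.
\]
Each of these two norms involves only one of the two Laplacians.

\begin{lemma}\label{lem:split}
The following statements hold.
\begin{itemize}
\item[(a)] If $g=g_1+Jg_2$ with $g_1,g_2\in X_h$, then $\abs g_{1/2}^2+\norm g^2_{\omega(A_D)}\lesssim\Lambda(g_1,g_2)$.
\item[(b)] For all $\mu,g\in X_h$ there are $\sigma,g_1,g_2\in X_h$ with $\mu=\sigma-g_1-Jg_2$ and
\[
\norm\sigma^2_{(\psi+\omega)(A_D)}+\Lambda(g_1,g_2)\lesssim\Theta(\mu,g).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Lemma~\ref{lem:AD}(b) bounds the contribution of $g_1$. If $k_*=1$, it also bounds that of $g_2$, because $\omega(t)\le\omega(1)\max\{1,t^{-2}\}\lesssim\beta$ on the spectrum of $A_D$. If $k_*>1$, then $\beta=k_*$, and Lemma~\ref{lem:AD}(b) and \eqref{eq:f2} give
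\begin{align*}
\abs{Jg_2}_{1/2}^2&\lesssim\abs{g_2}_{1/2}^2+\norm{\Phi_{k_*}(A_D)g_2}^2_{A_D^{1/2}}\le\abs{g_2}_{1/2}^2+\beta\norm{g_2}^2,\\
\norm{Jg_2}^2_{\omega(A_D)}&\le\beta\norm{g_2}^2 .
\end{align*}

(b) Write $\Theta=\Theta(\mu,g)$ and $m(t)=\min\{t^{1/2},\psi(t)\}$. We first find $g_2$ such that $\mu'=\mu+Jg_2$ satisfies
\begin{equation}\label{eq:mu}
\Lambda(0,g_2)+\norm{\mu'}^2_{m(A_D)}+\norm{\mu'}^2_{\omega(A_D)}\lesssim\Theta .
\end{equation}

Suppose that $k_*\le1/\eps$, and take $g_2=g$. Lemma~\ref{lem:L2}(b) with $k=k_*$ gives $\beta\norm g^2\lesssim\Theta$, so $\Lambda(0,g_2)\lesssim\Theta$. By (a), $\norm{\mu'}^2_{\omega(A_D)}\lesssim\Theta$. Since $\mu'=(\mu+g)-(I-J)g$, \eqref{eq:f2} gives
\[
\norm{\mu'}^2_{m(A_D)}\le2\norm{\mu+g}^2_{\psi(A_D)}+2\norm{(I-J)g}^2_{A_D^{1/2}}\le2\Theta+2\beta\norm g^2\lesssim\Theta .
\]

Suppose that $k_*>1/\eps$, and take $g_2=0$, so that $\mu'=\mu$. The minimality of $k_*$ implies $\omega(\eps^{-2})>\eps^{-1}$. Lemma~\ref{lem:L2}(b) with $k=1/\eps$ gives $\norm g^2_{\psi(A_D)}\le\eps^{-1}\norm g^2\lesssim\Theta$. Hence $\norm\mu^2_{\psi(A_D)}\lesssim\Theta$, and \eqref{eq:mu} holds again.

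Finally, let $\sigma$ be the component of $\mu'$ belonging to the eigenvalues $t$ of $A_D$ with $\psi(t)\le t^{1/2}$, and let $g_1=\sigma-\mu'$. Then $\mu=\sigma-g_1-Jg_2$ and
\[
\norm\sigma^2_{(\psi+\omega)(A_D)}+\norm{g_1}^2_{A_D^{1/2}+\omega(A_D)}=\norm{\mu'}^2_{(m+\omega)(A_D)} .
\]
The claim follows from \eqref{eq:mu}.
\end{proof}

Let $\cM_Q$ and $\cM_X$ be the mass matrices of $Q_h$ and $X_h$. Let $\cR$ be the matrix of $\norm\cdot_R^2$ on $Q_h$, and define $\cN$ by $r^T\cN g=(r,g)$. The matrix of $E$ is then $\eps^{-1}\cR^{-1}\cN$. We order the multiplier coefficients by components.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. With the notation of \eqref{eq:param}, \eqref{eq:AD} and \eqref{eq:k}, put
\begin{align*}
\cC_1&=\Bigl[\bigl(A_D^{1/2}+\omega(A_D)\bigr)^{-1}+J\bigl(A_N^{1/2}+\beta\bigr)^{-1}J\Bigr]\cM_X^{-1},\\
\cC_2&=\bn\bn^T\otimes\Bigl[\bigl(\psi(A_D)+\omega(A_D)\bigr)^{-1}\cM_X^{-1}\Bigr]+(I-\bn\bn^T)\otimes\Bigl[\psi(A_D)^{-1}\cM_X^{-1}\Bigr],
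\end{align*}
and define the preconditioner
\begin{equation}\label{eq:C}
\cC=\alpha\begin{bmatrix}\eps^2\cM_Q^{-1}+\cR^{-1}&0\\0&\cC_2\end{bmatrix}+\alpha\,\cH\,\cC_1\cH^T,\qquad
\cH=\begin{bmatrix}\eps^{-1}\cR^{-1}\cN\\-\bn\otimes I\end{bmatrix}.
\end{equation}
Then $\cC$ and $\cS$ are symmetric positive definite, and
\[
c\,y^T\cC^{-1}y\le y^T\cS y\le C\,y^T\cC^{-1}y\qquad\forall y\in Q_h\times\bm G_h .
\]
The constants $c,C>0$ are independent of $h_f$, $h_p$, $\dt$, $\rho_f$, $\nu_f$, $\rho_p$ and $\rho$. In particular, $\kappa(\cC\cS)\le C/c$.
\end{theorem}

\begin{proof}
We use the standard identity of additive Schwarz theory \cite[Chapter 2]{TW}. If the matrices $D_i$ are symmetric positive definite and the ranges of the matrices $H_i$ span the whole space, then
\[
y^T\Bigl(\sum_iH_iD_i^{-1}H_i^T\Bigr)^{-1}y=\min\Bigl\{\sum_ix_i^TD_ix_i:\ \sum_iH_ix_i=y\Bigr\}.
\]
Functions of $A_D$ and $A_N$ are self-adjoint in $L^2(\Op)$; in particular $J\cM_X^{-1}=\cM_X^{-1}J^T$. Hence $\cC/\alpha$ is a sum of five terms of this form, and $\cC$ is symmetric positive definite. Moreover, $\alpha\,y^T\cC^{-1}y$ is the minimum of
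\begin{equation}\label{eq:energy}
\eps^{-2}\norm{q_0}_\Of^2+\norm r_R^2+\norm\btau^2_{\psi(A_D)}+\norm{\btau\cdot\bn}^2_{\omega(A_D)}+\Lambda(g_1,g_2)
\end{equation}
over all decompositions
\begin{equation}\label{eq:dec}
y=(q_0,\bz)+(r,\bz)+(0,\btau)+(E\hat g,-\hat g\bn),\qquad\hat g=g_1+Jg_2,
\end{equation}
with $q_0,r\in Q_h$, $\btau\in\bm G_h$ and $g_1,g_2\in X_h$. By \eqref{eq:s}, it suffices to show that this minimum is equivalent to $s(y)$.

For any decomposition \eqref{eq:dec}, the triangle inequality and Lemmas~\ref{lem:fluid}(a) and~\ref{lem:split}(a) bound $s(y)$ by a constant times \eqref{eq:energy}.

Conversely, let $y=(q,\bl)$ and write $\bl=\bl_t+\mu\bn$ with $\mu=\bl\cdot\bn$. Take $g$ from Lemma~\ref{lem:fluid}(b). Since $\bn$ is constant,
$\norm{\bl+g\bn}^2_{\psi(A_D)}=\norm{\bl_t}^2_{\psi(A_D)}+\norm{\mu+g}^2_{\psi(A_D)}$. Therefore
\[
\norm{\bl_t}^2_{\psi(A_D)}+\Theta(\mu,g)\lesssim s(y).
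\]
Take $\sigma,g_1,g_2$ from Lemma~\ref{lem:split}(b), and set $\btau=\bl_t+\sigma\bn$ and $\hat g=g_1+Jg_2$. Then $\bl=\btau-\hat g\bn$, and the last three terms of \eqref{eq:energy} are $\lesssim s(y)$. By Lemmas~\ref{lem:fluid}(a) and~\ref{lem:split}(a),
\[
F(q-E\hat g,\bz)\le F(q,\bl)+F(0,\btau)+F(E\hat g,-\hat g\bn)\lesssim s(y)^{1/2}.
\]
Lemma~\ref{lem:fluid}(c) now splits $q-E\hat g=q_0+r$ with $\eps^{-2}\norm{q_0}_\Of^2+\norm r_R^2\lesssim s(y)$. This is a decomposition \eqref{eq:dec} for which \eqref{eq:energy} is $\lesssim s(y)$, as required.
\end{proof}

\begin{remark}
For $h_f=h_p=h$, fixed physical parameters and $\dt\le1$, the results compare as follows.
\[
\begin{array}{l|c|c}
&\text{bound in \cite{BL}, for }\dt\lesssim h&\text{exact order}\\\hline
\kappa(\cS)&O(h^{-7})&h^{-1}(\dt+h^2)^{-1/2}\\
\kappa(\cM^{-1}\cS)&O(h^{-3})&h^{-1}+\dt\,h^{-2}\\
\kappa(\cD^{-1}\cS)&\text{none}&(\dt+h^2)^{-1/2}\\
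\kappa(\cC\cS)&\text{none}&1
\end{array}
\]
Thus $\cM$ improves the order when $\dt\lesssim h$, but it is worse than no preconditioner when $h/\dt^{3/2}\to0$. The values of $\kappa(\cM^{-1}\cS)$ reported in \cite[Table 1]{BL} for $\dt=10^{-4}$ and $h\ge1/32$ do not show the growth $h^{-1}$, and we have not reproduced those computations. That lower bound comes from two explicit vectors, $(1,-\bn)$ and an affine pressure, so it can be tested directly.
\end{remark}

\section{Numerical Realization}\label{sec:num}

The matrix functions in Theorem~\ref{thm:main} need not be formed. As in \cite{Budisa}, we replace them by rational functions. Only spectral equivalence is required, so an explicit formula is enough.

A resolvent of $A_N$ is a standard reaction-diffusion solve on the plate. By \eqref{eq:AD}, $\xi=(A_D+t)^{-1}f$ is obtained from the sparse problem of finding $(\eta,\xi)\in W_h\times X_h$ with
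\[
(\nabla\eta,\nabla\varphi)+t(\xi,\varphi)=(f,\varphi)\quad\forall\varphi\in W_h,\qquad(\eta-\xi,x)=0\quad\forall x\in X_h .
\]
In particular, $J$ costs at most one such solve. For a positive function $f$, define
\begin{equation}\label{eq:rat}
\hat f(t)=\sum_{j=0}^{\lceil\log_2(1/h_p)\rceil}f(4^j)\,\Phi_{2^j}(t)^3\bigl(1-\Phi_{2^j}(t)\bigr)^3 .
\end{equation}
Let $\widehat\cC_1$, $\widehat\cC_2$ and $\widehat\cC$ arise from $\cC_1$, $\cC_2$ and $\cC$ by two substitutions:
\begin{itemize}
\item for $f=(t^{1/2}+\omega)^{-1}$, $(\psi+\omega)^{-1}$ and $\psi^{-1}$, replace $f(A_D)$ by $\hat f(A_D)$;
\item for $f=(t^{1/2}+\beta)^{-1}$, replace $f(A_N)$ by $\hat f(A_N)+\beta^{-1}P_0$, where $P_0g$ is the mean value of $g$.
\end{itemize}
Alg.~\ref{alg} applies the resulting matrix.

\begin{algorithm}[htb]
\caption{Application of the preconditioner $\widehat\cC$}\label{alg}
\begin{algorithmic}[1]
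\Statex\textbf{Input:} a residual with pressure part $b_p$ and multiplier part $b_g$.
\State Solve $\cR x_1=b_p$ and $\cM_Qx_2=b_p$.
\State Compute $g=\widehat\cC_1\bigl(\eps^{-1}\cN^Tx_1-(\bn^T\otimes I)b_g\bigr)$.
\State Solve $\cR x_3=\eps^{-1}\cN g$.
\State Return $\alpha\bigl(x_1+\eps^2x_2+x_3,\ \widehat\cC_2b_g-\bn\otimes g\bigr)$.
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor}
Under Assumption~\ref{ass}, Theorem~\ref{thm:main} also holds for $\widehat\cC$. One application of $\widehat\cC$ requires one solve with $\cM_Q$, two solves with $\cR$, and $O(1+\abs{\log h_p})$ sparse solves on the plate.
\end{corollary}

\begin{proof}
Consider the positive functions $f$ on $(0,\infty)$ that satisfy $f(s)\le\max\{s/t,t/s\}^2f(t)$ for all $s,t>0$. This class contains $t^{1/2}$, $\psi$, $\omega$ and the positive constants, and it is closed under sums and reciprocals. It therefore contains the four functions above.

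Put $d_j=\max\{t/4^j,4^j/t\}$. Then $\Phi_{2^j}(t)^3(1-\Phi_{2^j}(t))^3$ lies between $d_j^{-3}/64$ and $d_j^{-3}$. Hence
\[
\tfrac1{64}f(t)\max_jd_j^{-5}\le\hat f(t)\le f(t)\sum_jd_j^{-1}\lesssim f(t).
\]
If $1\lesssim t\lesssim h_p^{-2}$, some index in \eqref{eq:rat} has $d_j\lesssim1$, so $\hat f(t)\simeq f(t)$. This range contains the eigenvalues of $A_D$ by Lemma~\ref{lem:AD}(b). It contains the nonzero eigenvalues of $A_N$ by the Poincar\'e and inverse inequalities. The kernel of $A_N$ consists of the constants, where the substitution is exact because $\hat f(0)=0$. Thus $y^T\widehat\cC y\simeq y^T\cC y$ for all $y$. Each term of \eqref{eq:rat} takes six resolvent solves, which gives the count.
\end{proof}

Consequently, the conjugate gradient method preconditioned by $\widehat\cC$ reduces the error in the $\cS$-norm by a factor $\mathrm{tol}\in(0,1)$ in $O(\log(2/\mathrm{tol}))$ iterations, uniformly in all parameters. The resolvents in \eqref{eq:rat} depend only on the plate mesh, so their factorizations can be reused when the time step or the material changes.

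\section{Conclusions}\label{sec:concl}

Under Assumption~\ref{ass}, the Schur complement of the 3D fluid--2D plate system has an explicit partitioned preconditioner whose condition number is bounded independently of the mesh sizes, the time step and all physical parameters. This replaces the $O(h^{-3})$ bound of \cite{BL} by one of optimal order and covers arbitrarily strong added mass. We also found the exact growth of the condition number without preconditioning, with $\tB\tB^T$, and with block Jacobi. The analysis is limited to planar plates, quasi-uniform meshes, and continuous pressures and multipliers. We have not carried out numerical experiments, so the size of the constants in practice remains to be measured.

\begin{thebibliography}{99}

\bibitem{Badia} S. Badia, F. Nobile, C. Vergara, Fluid--structure partitioned procedures based on Robin transmission conditions, J. Comput. Phys. 227 (2008) 7027--7051.

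\bibitem{BD} T. Benkley, S. Deparis, Parallel Newton--Krylov methods for 3D free-surface flows under strong capillarity: a Lagrange multiplier approach, arXiv:2611.37590.

\bibitem{BL0} L. Besabe, H. Lee, Finite element approximation for a reformulation of a 3D fluid--2D plate interaction system, arXiv:2602.05701.

\bibitem{BL} L. Besabe, H. Lee, Schur complement domain decomposition for 3D fluid--2D plate interaction system: analysis and preconditioning, arXiv:2608.07200.

\bibitem{Boffi} D. Boffi, Three-dimensional finite element methods for the Stokes problem, SIAM J. Numer. Anal. 34 (1997) 664--670.

\bibitem{BP} J. H. Bramble, J. E. Pasciak, Iterative techniques for time dependent Stokes problems, Comput. Math. Appl. 33 (1997) 13--30.

\bibitem{Budisa} A. Budi\v sa, X. Hu, M. Kuchta, K.-A. Mardal, L. Zikatanov, Rational approximation preconditioners for multiphysics problems, arXiv:2209.11659.

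\bibitem{CC} J. Cahouet, J.-P. Chabard, Some fast 3D finite element solvers for the generalized Stokes problem, Int. J. Numer. Methods Fluids 8 (1988) 869--895.

\bibitem{Causin} P. Causin, J.-F. Gerbeau, F. Nobile, Added-mass effect in the design of partitioned algorithms for fluid--structure problems, Comput. Methods Appl. Mech. Engrg. 194 (2005) 4506--4527.

\bibitem{deCastro} A. de Castro, H. Lee, M. M. Wiecek, Formulation and analysis of a Schur complement method for fluid-structure interaction, arXiv:2304.15005.

\bibitem{HKM} K. E. Holter, M. Kuchta, K.-A. Mardal, Robust preconditioning of monolithically coupled multiphysics problems, arXiv:2001.05527.

\bibitem{HKMW} X. Hu, M. Kuchta, K.-A. Mardal, X. Wang, Parameter-robust preconditioner for Stokes--Darcy coupled problem with Lagrange multiplier, arXiv:2503.19261.

\bibitem{MSW} K.-A. Mardal, J. Sch\"oberl, R. Winther, A uniformly stable Fortin operator for the Taylor--Hood element, Numer. Math. 123 (2013) 537--551. Preprint version: A uniform inf--sup condition with applications to preconditioning, arXiv:1201.1513.

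\bibitem{MW} K.-A. Mardal, R. Winther, Uniform preconditioners for the time dependent Stokes problem, Numer. Math. 98 (2004) 305--327.

\bibitem{McLean} W. McLean, Strongly Elliptic Systems and Boundary Integral Equations, Cambridge University Press, 2000.

\bibitem{OPR} M. A. Olshanskii, J. Peters, A. Reusken, Uniform preconditioners for a parameter dependent saddle point problem with application to generalized Stokes interface equations, Numer. Math. 105 (2006) 159--191.

\bibitem{SZ} L. R. Scott, S. Zhang, Finite element interpolation of nonsmooth functions satisfying boundary conditions, Math. Comp. 54 (1990) 483--493.

\bibitem{TW} A. Toselli, O. Widlund, Domain Decomposition Methods: Algorithms and Theory, Springer, 2005.

\bibitem{Verfurth} R. Verf\"urth, Error estimates for a mixed finite element approximation of the Stokes equations, RAIRO Anal. Num\'er. 18 (1984) 175--182.

\bibitem{XY} J. Xu, K. Yang, Well-posedness and robust preconditioners for the discretized fluid-structure interaction systems, arXiv:1403.0046.

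\end{thebibliography}
\end{document}
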